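# Rounded Pareto Navigation: a Memoryless First-Order Rule for Optimization in Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto navigation gradient descent (PNG) tries to minimize a criterion over a Pareto set with updates that depend only on the current gradients. Yet the gradients at one point cannot tell whether that point is optimal. We ask whether any memoryless rule of this kind can solve the problem, and show that one can. We first prove that every method which interleaves criterion steps with local Pareto improvements, including PNG, follows the same limit flow. This flow can end at the *worst* Pareto point. No continuous memoryless rule works from all initial points either. Our remedy is to round the task weights to a fine grid. Rounding turns the gradient of the criterion into a Newton direction, although nothing is stored and no Hessian is evaluated. On regular problems, the resulting rule tracks a true projected gradient flow on the Pareto set and eventually stays arbitrarily close to its stationary points.

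## 1 Introduction

Conflicting losses $\ell_1,\dots,\ell_m$ usually leave a continuum of Pareto optimal models. Ye and Liu (2022) proposed to choose among them by minimizing a further criterion $F$, a problem they call OPT-in-Pareto. Their algorithm, PNG, is *memoryless*: each update is a fixed function of the current gradients of $F,\ell_1,\dots,\ell_m$.

Roy et al. (2023) found an example in which the stationary point of PNG is not the solution. They also proved that no nontrivial necessary optimality test can be based on the gradients at a single point. Accordingly, methods with guarantees use Hessians or maintain auxiliary variables. But an algorithm need not recognize a solution in order to stay near it. This leaves a question:

*Can a fixed function of the current gradients, applied over and over, solve OPT-in-Pareto?*

We give three results.

- **Continuous rules cannot**, even for two quadratic losses in the plane (Theorem 1).
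- **PNG follows the wrong flow.** It computes the gradient of $F$ in the Euclidean metric, but in effect projects it onto the Pareto set in the Hessian metric. No other local Pareto-improving correction changes this (Theorems 2 and 3).
- **A rule with rounded weights can** (Theorem 4). It works in precisely the generic situation covered by the impossibility result of Roy et al.

To our knowledge, this is the first memoryless first-order rule with such a guarantee. In one example, our rule ends at the minimizer of $F$ on the Pareto set, while the same rule without rounding ends at the maximizer.

## 2 Background on Pareto Sets

The losses and the criterion are $C^\infty$ on $\mathbb R^n$, and $m\ge2$. Let $\ell=(\ell_1,\dots,\ell_m)$ have Jacobian $J$. For $\omega$ in the probability simplex $\mathcal C^m$, put $\ell_\omega=\sum_i\omega_i\ell_i$. The order $\preceq$ is componentwise.

The multiple gradient descent (MGD) direction $d(\theta)$ is the shortest vector in $\{\nabla\ell_\omega(\theta):\omega\in\mathcal C^m\}$ (Désidéri, 2012). It satisfies $\nabla\ell_i^\top d\ge\|d\|^2$ for all $i$. Put $g=\|d\|^2$.

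**Assumption 1.** $P$ is a compact connected component of $\{g=0\}$. At each $z\in P$ the gradients $\nabla\ell_i(z)$ are affinely independent, so a unique weight $\omega(z)$ satisfies $\nabla\ell_{\omega(z)}(z)=0$. The matrix $H(z)=\nabla^2\ell_{\omega(z)}(z)$ is positive definite.

By Lemma 1 in the appendix, $P$ is a smoothly embedded simplex. That lemma also fixes a radius $R>0$. We write
$$U=\{\theta:\operatorname{dist}(\theta,P)\le R\},\qquad P_e=\{\theta\in U:g(\theta)\le e\}.$$

**Stationary Points.** Let $T_z$ be the tangent cone of $P$ at $z$. The stationary set of the problem $\min_PF$ is
$$\Sigma=\{z\in P:\nabla F(z)^\top u\ge0\text{ for all }u\in T_z\}.$$

**Non-convex Fronts.** Suppose $H$ is positive definite only on $\{u:\nabla\ell_i^\top u=0\text{ whenever }\omega_i>0\}$. The losses $\exp(K\ell_i)$ have the same Pareto stationary set, and their matrix is a positive multiple of $H+K\sum_i\omega_i\nabla\ell_i\nabla\ell_i^\top$. By compactness it is positive definite on $P$ for large $K$. Affine independence is preserved, since on $P$ it means $\operatorname{rank}J=m-1$. Our results therefore cover such fronts after this transformation, and Theorem 3 also holds for PNG run on the original losses.

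## 3 Memoryless Optimization in Pareto Set

A *memoryless rule* is a map $V:(\mathbb R^n)^{m+1}\to\mathbb R^n$, used through
$$\theta_{k+1}=\theta_k-V\big(\nabla F(\theta_k),\nabla\ell_1(\theta_k),\dots,\nabla\ell_m(\theta_k)\big).$$

PNG with step size $\xi$, tolerance $e$ and constant $\alpha>0$ is the rule $V=\xi v$. Here $v=\nabla F$ if $g\le e$. Otherwise $v$ is the Euclidean projection of $\nabla F$ onto $\{v:Jv\succeq\alpha g\mathbf 1\}$.

Two planar problems show the difficulty. For $A\in\{I,B\}$, let
$$\ell_\pm(\theta)=\tfrac12\theta^\top A\theta\mp a^\top\theta,\quad F(\theta)=f^\top\theta,\qquad a=\binom11,\quad f=\binom1{-2},\quad B=\begin{pmatrix}1&1\\1&2\end{pmatrix}.\tag{1}$$
The Pareto set is $\{tA^{-1}a:|t|\le1\}$. On it, $F=-t$ if $A=I$, and $F=t$ if $A=B$. The solutions, $(1,1)$ and $(-1,0)$ respectively, are the only stationary points.

**Theorem 1 (Continuous Rules Fail).** *For every continuous memoryless rule, one of the two problems (1) has an orbit that never comes within distance $1/2$ of the solution.*

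The proof shows that a rule which succeeds on both problems from every initial point can never come to rest. We therefore design one that keeps moving.

## 4 Rounded Pareto Navigation

Tilt a weighted loss by the criterion, and let $\theta(\omega,\sigma)$ be the local minimizer of $\ell_\omega+\sigma F$. If $\omega$ is held fixed while $\sigma$ grows from zero, this point moves in the direction $-H^{-1}\nabla F$. Section 5 shows that this is the direction we need.

Holding $\omega$ fixed seems to require memory. We can estimate it from the current gradients, but the estimate drifts as $\theta$ moves. Restricting it to a grid stops the drift. Let $\mathcal C^m_N=\mathcal C^m\cap N^{-1}\mathbb Z^m$ and, breaking ties in any fixed way, put
$$r(\theta)=\nabla\ell_{\hat\omega}+\hat\sigma\nabla F,\qquad(\hat\omega,\hat\sigma)\in\operatorname*{arg\,min}_{\omega\in\mathcal C_N^m,\ \sigma\in\mathbb R}\|\nabla\ell_\omega+\sigma\nabla F\|.\tag{2}$$

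> **Algorithm 1: Rounded Pareto Navigation (RPN)**
>
> Choose a step size $\xi$ and a tolerance $e=\delta^2<1$. Set $\lambda=\log(1/\delta)$, $N=\lceil\lambda^2/\delta^2\rceil$ and $\eta=1/(N\lambda)$. Repeat:
>
> - If $g(\theta)>e$, take the MGD step $\theta\leftarrow\theta-\xi\,d(\theta)$.
> - If $g(\theta)\le e$, take the *inner step* $\theta\leftarrow\theta-\xi\,(r(\theta)+\eta\nabla F(\theta))$.

As in PNG, the update is a linear combination of the $m+1$ gradients, with coefficients determined by their Gram matrix. Problem (2) is a closest-point problem of dimension $m-1$. For $m=2$ it amounts to rounding one number.

## 5 Theoretical Properties

Assumption 1 holds throughout this section. Proofs are in Appendix A.

### 5.1 The Limit Flow

Let $\Pi_z$ be the projection onto $T_z$ in the inner product $u^\top H(z)u'$. Given a vector field $b$, Lipschitz on bounded sets, consider
$$\dot z=\Pi_z\,b(z),\qquad z(0)\in P.\tag{3}$$
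This equation has a unique absolutely continuous solution for all $t\ge0$ (Lemma 2).

**Definition 1.** A finite or infinite sequence $(\theta_k)$ is a *$(b,\rho)$-navigation* if $\operatorname{dist}(\theta_0,P)\le\rho$, its steps have length at most $R$, and
$$\ell(\theta_{k+1})\preceq\ell(\theta_k)+s_k\big(J(\theta_k)b(\theta_k)+\rho\mathbf 1\big)\tag{4}$$
for numbers $s_k\in[0,\rho]$ that vanish whenever $\operatorname{dist}(\theta_k,P)>\rho$. Its *clock* is $\tau_k=\sum_{j<k}s_j$.

Thus a navigation takes small steps along $b$ when it is near $P$. In between, it may make any number of local Pareto improvements, chosen with any information at all.

**Theorem 2 (All Corrections Give the Same Flow).** *For every $T$ there is $C_T$ such that, for small $\rho$, every $(b,\rho)$-navigation satisfies*
$$\|\theta_k-z(\tau_k)\|\le C_T\sqrt\rho\qquad\text{whenever }\tau_k\le T.$$
*Here $z$ solves (3) from a point of $P$ nearest to $\theta_0$. The whole sequence stays within $C\sqrt\rho$ of $P$. The exponent $1/2$ in the tracking bound cannot be improved.*

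### 5.2 What PNG Optimizes

**Theorem 3 (The Flow of PNG).** *Fix $\alpha>0$. There is $c_0>0$ such that the following holds for small $e$, any $0<\xi\le c_0e$ and any $\theta_0\in P_e$.*

*(i) PNG is a $(-\nabla F,C\sqrt e)$-navigation with $\tau_k\to\infty$. It therefore tracks $\dot z=\Pi_z(-\nabla F)$ to within $C_Te^{1/4}$.*

*(ii) At a relative interior point $z$ of $P$, this flow satisfies $\dot F\le0$ for every criterion if and only if $T_z=\operatorname{span}\{\nabla\ell_i(z)\}$.*

*(iii) Let $m=2$ and let $F$ be a smooth function of the losses. For every $\epsilon>0$, if $e$ is small enough, then $\operatorname{dist}(\theta_k,\Sigma)\le\epsilon$ for all large $k$.*

Part (iii) applies to the two-loss synthetic problem of Ye and Liu with their weighted-distance and cosine criteria. Section 7 shows that neither of its two hypotheses can be dropped.

### 5.3 Convergence of RPN

**Assumption 2.** $\nabla F(z)\notin\operatorname{span}\{\nabla\ell_i(z)\}$ for every $z\in P$.

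Together with uniqueness of the weights, this is the genericity condition under which Roy et al. prove their impossibility result. If $n\ge2m-1$, it holds after almost every linear perturbation of $F$, since the bad perturbations form a smooth image of a $(2m-2)$-dimensional set.

It can also be enforced for *any* criterion at the price of one extra scalar parameter $y$. Replace $\ell_i$ by $\ell_i+y^2/2$ and $F$ by $F-y$. This turns $P$ and $\Sigma$ into $P\times\{0\}$ and $\Sigma\times\{0\}$.

**Theorem 4 (RPN Finds Stationary Points).** *Under Assumptions 1 and 2 there is $\xi_0>0$ such that the following holds for each fixed $\xi\in(0,\xi_0]$, all small $e$ and every $\theta_0\in P_e$.*

*(i) There is a nondecreasing clock with $\tau_0=0$ and $k\le C(1+\tau_k)\,e^{-1}\log^3(1/e)$, such that $\|\theta_k-z(\tau_k)\|\le C_Te^{1/4}$ whenever $\tau_k\le T$. Here $z$ follows the projected gradient flow of $F$ on $P$ in the metric $H$:*
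$$\dot z=\Pi_z(-H^{-1}\nabla F),\qquad\frac{\mathrm d}{\mathrm dt}F(z)=-\dot z^\top H\dot z.$$

*(ii) For every $\epsilon>0$, if $e$ is small enough, then $\operatorname{dist}(\theta_k,\Sigma)\le\epsilon$ for all large $k$.*

*If the losses are also strongly convex with Lipschitz gradients, then (ii) holds for every $\theta_0\in\mathbb R^n$.*

In particular, one choice of $(\xi,e)$ solves both problems (1) to accuracy $\epsilon$ from every initial point.

Rounding is essential. If $\mathcal C_N^m$ is replaced by $\mathcal C^m$ in (2), the rule becomes a $(-\nabla F,C\sqrt e)$-navigation and follows the flow of PNG. We verify this after the proof of Theorem 4.

## 6 Related Work

**Algorithms for OPT-in-Pareto.** The closest work is Roy et al. (2023). Their Example 1 exhibits a misplaced stationary point of PNG, and their Proposition 3 rules out first-order optimality tests. Theorems 2 and 3 identify the dynamics behind such examples. Theorem 4 shows that their obstruction does not extend from tests to algorithms. Theorem 1 borrows their device of equal gradients with different Hessians.

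Their algorithm and that of Tanji et al. (2026) use second derivatives. Chen et al. (2025) give a first-order penalty method with a second copy of the parameters. The guarantees of Ye and Liu (2022) concern the speed of the trajectory and optimality within a Pareto closure, and do not conflict with ours. Memoryless aggregation rules have also been studied for the weaker goal of Pareto stationarity (Quinton and Rey, 2024; Hu et al., 2026).

**Geometry of the Pareto Set.** Parametrization by the weights is classical (Hillermeier, 2001; Hamada et al., 2020). Convexifying a front by transforming the losses goes back to Li (1996). Tilting a lower-level objective to obtain inverse-Hessian information underlies equilibrium propagation (Scellier and Bengio, 2017) and first-order bilevel methods (Kwon et al., 2023). Those methods compare two solutions, whereas RPN keeps only its current point.

**Dynamical Systems.** Katzenberger (1991) derives limit dynamics on a manifold under a prescribed strong restoring drift. In Theorem 2 the restoring mechanism is unspecified and the manifold has corners. Theorem 1 is in the spirit of topological obstructions in control (Brockett, 1983) and in games (Soleymani et al., 2026). Lemma 3 is a version of the standard Lyapunov and Sard argument for perturbed flows (Benaïm, 1999).

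## 7 Worked Examples

### 7.1 PNG Can Select the Worst Model

Suppose the losses are quadratics with common Hessian $B$, and $F=f^\top\theta$. Then $-\nabla F=-H^{-1}\nabla\tilde F$, where $\tilde F=(Bf)^\top\theta$. By Theorem 3(i) and Lemma 3, PNG minimizes $\tilde F$ on $P$ instead of $F$.

In problem (1) with $A=B$, we have $Bf=(-1,-3)$, so $\tilde F=-F$ on $P$. Hence PNG ends near the global maximizer of $F$ on $P$, even when started at the minimizer.

Now take three losses $\ell_i=\frac12(\theta-c_i)^\top B(\theta-c_i)$ with centers $(-1,0)$, $(1,0)$ and $(-2,-1)$. Then $P$ is the triangle with these vertices, and $F$ is an affine function of $\ell_1-\ell_3$ and $\ell_2-\ell_3$. At the vertices, $F$ equals $-1,1,0$, while $\tilde F$ equals $1,-1,5$. So with three losses PNG can maximize even an affine function of the losses.

### 7.2 Rounding Reverses the Motion

In problem (1) with $A=B$, write $B\theta=ta-\sigma f$. The solution has $t=-1$. Let $\hat t=\hat\omega_+-\hat\omega_-$, which is the grid value nearest to $t$. Away from the endpoints, an inner step is exactly
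$$t\leftarrow t-\xi\big(2(t-\hat t)-\tfrac53\eta\big),\qquad\sigma\leftarrow\sigma-\xi\big(\tfrac15(t-\hat t)-\tfrac23\eta\big),$$
and an MGD step lowers both $t$ and $\sigma$ by $\xi\sigma/2$.

Without rounding, $\hat t=t$. Inner steps then raise $t$ two and a half times as fast as $\sigma$, and the net motion is toward $t=1$. With rounding, $t$ settles at $\hat t+\frac56\eta$ while $\sigma$ rises. The MGD steps then carry $t$ toward $-1$.

## 8 Conclusion

The current gradients are enough to optimize over a regular Pareto set, although they are not enough to certify the result. Our contribution is this possibility result, together with the limit law that explains PNG. We do not claim that RPN is faster than methods with memory, and we report no experiments. The analysis needs exact gradients and a nondegenerate Pareto set. Noisy gradients, overparameterized models and the best rate attainable without memory remain open.

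## Appendix A: Theoretical Analysis

Constants $c,C>0$ may depend on the problem, on $b$, on $\alpha$ and, in Theorem 4 only, on $\xi$. They never depend on $e$, $\rho$ or the orbit. The map $x$ and the constant $\mu$ come from Lemma 1.

### Proof of Theorem 1 [Continuous Rules Fail]

We use the theorem of Richeson and Wiseman (2002): if every forward orbit of a continuous map $\mathbb R^n\to\mathbb R^n$ meets a compact set, then that set contains a fixed point.

Suppose that for $A=I$ every orbit meets the closed ball of radius $1/2$ about $a$. Then this ball contains a fixed point $\theta^*$. The gradients in (1) depend on $\theta$ only through $A\theta$, so $B^{-1}\theta^*$ is a fixed point for $A=B$. Its distance from the solution $-B^{-1}a$ is at least
$$\frac{\|\theta^*+a\|}{\|B\|}\ge\frac{2\sqrt2-1/2}{3}>\frac12.\qquad\blacksquare$$

### Proof of Theorem 2 [All Corrections Give the Same Flow]

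Write $z(t)=x(\omega(t))$. Both $z$ and $\omega$ are Lipschitz in $t$. Define
$$E(\theta,t)=\ell_{\omega(t)}(\theta)-\ell_{\omega(t)}(z(t)),\qquad E_k=E(\theta_k,\tau_k).$$
The point of this choice is that no Pareto improvement can increase $E$.

Assume inductively that $\|\theta_k-z(\tau_k)\|\le R$. Taking the inner product of (4) with $\omega(\tau_{k+1})\succeq0$ gives
$$E_{k+1}\le E_k+\int_{\tau_k}^{\tau_{k+1}}\Big[\partial_tE(\theta_k,t)+\nabla\ell_{\omega(t)}(\theta_k)^\top b(\theta_k)\Big]\mathrm dt+Cs_k\rho.$$
If $s_k>0$, then $\operatorname{dist}(\theta_k,P)\le\rho$. So (10) and (11) of Lemma 2 yield $E_{k+1}\le E_k+Cs_k(E_k+\rho)$. Since $E_0\le C\rho^2$, we obtain
$$E_{k+1}\le C\exp(C\tau_{k+1})\,\rho.$$
The step bound gives $\|\theta_{k+1}-z(\tau_{k+1})\|\le2R+C\rho\le3R$, so (10) applies at the new point. For $\tau_{k+1}\le T$ it improves this distance to $C_T\sqrt\rho\le R$, which closes the induction.

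For the second claim, fix $k$. Let $j<k$ be the last index with $s_j>0$, or $j=0$ if there is none. The tail starting at $j$ is a navigation, and it reaches $\theta_k$ within clock time $\rho$. Apply the first claim with $T=1$.

For sharpness, take $\ell_1=\frac12\|\theta\|^2$, $\ell_2=\frac12\|\theta-(1,0)\|^2$ and $b=(0,1)$. The flow (3) is at rest. Starting at the origin, repeat
$$(u,0)\ \to\ (u,\rho)\ \to\ \big(\sqrt{u^2+\rho^2},\,0\big).$$
The first move satisfies (4) with $s=\rho$, and the second with $s=0$. After a round ending at clock time $\tau$, we have $u=\sqrt{\rho\tau}$. ∎

### Proof of Theorem 3 [The Flow of PNG]

(i) Let $\theta_k\in U$. If $g>e$, the vector $\alpha d$ is feasible in the projection defining $v$, so $\|v\|\le C$. Every loss then falls by at least $\xi\alpha e-C\xi^2\ge\xi\alpha e/2$, provided $c_0$ is small. Take $s_k=0$.

If $g\le e$, then $\operatorname{dist}(\theta_k,P)\le C\sqrt e$ by Lemma 1. Taylor's formula gives (4) with $s_k=\xi$.

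By induction and Theorem 2, the orbit stays in $U$. As $\ell$ is bounded there, the second case occurs infinitely often, so $\tau_k\to\infty$.

Passing from $\ell_i$ to $\exp(K\ell_i)$ changes $\|d\|$ on $U$ by a bounded factor, and preserves (4) with $C\rho$ in place of $\rho$. This justifies the remark on non-convex fronts.

(ii) By Lemma 1, $\operatorname{span}T_z=H^{-1}\operatorname{range}J^\top$, whose $H$-orthogonal complement is $\ker J$. At an interior point, write $\nabla F=u+w$ with $u\in T_z$ and $w\in\ker J$. Then $\dot F=-\|u\|^2-w^\top u$. This is nonpositive for all $u,w$ exactly when $T_z\perp\ker J$, that is, when $T_z=\operatorname{range}J^\top$.

(iii) Here $T_z$ is a line or a ray. Let $u$ be the $H$-projection of $-\nabla F$ onto its span. We have $u+\nabla F\in\ker J$ and $\nabla F\perp\ker J$, so $\nabla F^\top u=-\|\nabla F\|^2$.

If $0\ne u\in T_z$, then $\Pi_z(-\nabla F)=u$ is a strict descent direction, and $z\notin\Sigma$. Otherwise $\Pi_z(-\nabla F)=0$, and either $\nabla F=0$ or $T_z$ is the ray through $-u$. In both cases $z\in\Sigma$. Lemma 3 finishes the proof. ∎

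### Proof of Theorem 4 [RPN Finds Stationary Points]

Let $L$ bound the Hessians of all $\ell_\omega+\sigma F$ with $|\sigma|\le1$ within distance $3R$ of $P$. Put $\xi_0=1/L$ and $h=1/N$. As $\delta\to0$,
$$h\lambda=o(\delta^2),\qquad\eta=o(h),\qquad\log(1/\eta)=O(\lambda).$$
Let $b$ be a Lipschitz extension of $-H^{-1}\nabla F$ from $P$ to $\mathbb R^n$.

An MGD step from $\theta\in U$ has length $\xi\|d\|\le\operatorname{dist}(\theta,P)$. It lowers every loss by at least $\xi g/2>\xi\delta^2/2$.

**Step 1: an inner step is almost a Pareto improvement.** Let $Q(\theta)$ be the orthogonal projector onto $\nabla F(\theta)^\perp$. Write
$$r_\omega=Q\nabla\ell_\omega=\nabla\ell_\omega+\sigma_\omega\nabla F,$$
so that $r=r_{\hat\omega}$. By Assumptions 1 and 2, at points of $P$ the map $QJ^\top$ is injective on vectors with zero sum. Hence, near $P$,
$$c\|\omega-\omega'\|\le\|r_\omega-r_{\omega'}\|\le C\|\omega-\omega'\|.\tag{5}$$

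Fix $\theta\in P_e$, with successor $\theta^+$. Let $\bar r=r_{\bar\omega}$ be the shortest $r_\omega$ over the whole simplex. Then $\|\bar r\|\le\|Qd\|\le\delta$. Also $\nabla\ell_i^\top\bar r\ge\|\bar r\|^2$, with equality on the support of $\bar\omega$.

Choose a grid point $\omega'$ within $Ch$ of $\bar\omega$ whose support lies in that of $\bar\omega$. Then $r_{\omega'}-\bar r\perp\bar r$, so
$$\|r-\bar r\|^2\le\|r\|^2-\|\bar r\|^2\le\|r_{\omega'}\|^2-\|\bar r\|^2=\|r_{\omega'}-\bar r\|^2\le Ch^2.$$
Since $\xi\le1/L$, we have $\ell(\theta-\xi\bar r)\preceq\ell(\theta)$. Therefore
$$\ell(\theta^+)\preceq\ell(\theta)+Ch\mathbf 1.\tag{6}$$

Moreover $\|r-Qd\|\le C\delta$, so by (5) the weight $\hat\omega$ is within $C\delta$ of the MGD weight. Thus $\|\nabla\ell_{\hat\omega}\|\le C\delta$. Together with Lemma 1, this gives
$$|\hat\sigma|+\|\theta-x(\hat\omega)\|+\|\theta^+-\theta\|\le C\delta.\tag{7}$$
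In particular $\theta^+\in U$.

**Step 2: the weights lock.** Let $G=\ell_{\hat\omega}+\hat\sigma F$, with $\hat\omega$ and $\hat\sigma$ frozen at their values at $\theta$. By (7), its Hessian lies between $\mu I$ and $LI$ on the segment $[\theta,\theta^+]$. Since $\nabla G(\theta)=r(\theta)$,
$$\|r(\theta^+)\|\le\|r_{\hat\omega}(\theta^+)\|\le\|\nabla G(\theta^+)\|\le(1-\xi\mu)\|r(\theta)\|+C_0\eta.$$
Put $C_1=2C_0/(\xi\mu)$, and call $\theta$ *locked* if $\|r(\theta)\|\le C_1\eta$.

From an unlocked point, $\|r\|$ contracts by the factor $1-\xi\mu/2$. So consecutive unlocked inner steps number at most $C\lambda$, and their total length is at most $C\delta$.

From a locked point, $\|r_{\hat\omega}(\theta^+)\|\le C_1\eta$. By (5), every other grid weight has residual at least $ch-C_1\eta>C_1\eta$. Thus $\theta^+$ is locked *with the same weight*. Since $r\perp\nabla F$ and the step has length $O(\eta)$, we also have $F(\theta^+)\le F(\theta)-c\eta$. In particular, every run of inner steps is finite.

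**Step 3: locked motion follows the Newton direction.** Divide the orbit into *cycles*. A cycle consists of unlocked inner steps from $\theta^{(0)}$ to $\theta^{(1)}$, then $j$ locked inner steps to $\theta^{(2)}$, then one MGD step to $\theta^{(3)}$. Either inner part may be empty. If $j=0$, set $s=0$.

If $j>0$, let $\omega$ be the locked weight, and put $p=x(\omega)$ and $\sigma_i=\sigma_\omega(\theta^{(i)})$ for $i=1,2$. By (7) and Step 2, the whole cycle lies within $C\delta$ of $p$, and $\sigma_1,\sigma_2=O(\delta)$. We have
$$\nabla\ell_\omega(\theta^{(i)})+\sigma_i\nabla F(\theta^{(i)})=O(\eta),\qquad i=1,2.$$
Put $s=\sigma_2-\sigma_1$. Subtracting the two relations gives
$$\big(H(p)+O(\delta)\big)\big(\theta^{(2)}-\theta^{(1)}\big)=-s\nabla F(\theta^{(2)})+O(\eta),$$
and hence
$$\theta^{(2)}-\theta^{(1)}=s\,b(p)+O(|s|\delta+\eta).\tag{8}$$
With $\kappa=\nabla F(p)^\top H(p)^{-1}\nabla F(p)\in[c,C]$, Step 2 and (8) imply
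$$cj\eta\le F(\theta^{(1)})-F(\theta^{(2)})=s\big(\kappa+O(\delta)\big)+O(\eta).$$
So $s\ge-C\eta$, and (8) remains true when we replace $s$ by $\max(s,0)$. After this replacement,
$$0\le s\le C\delta,\qquad j\le C(1+s/\eta).$$

**Step 4: the MGD step pays for the rounding.** Apply (6) to the unlocked steps and (8) to the locked steps, and add the MGD decrease. The errors not proportional to $s$ total $O(h\lambda+\eta)=o(\delta^2)$. For small $\delta$ we obtain
$$\ell(\theta^{(3)})\preceq\ell(\theta^{(0)})+s\big(J(\theta^{(0)})b(\theta^{(0)})+C\delta\mathbf 1\big)-\tfrac14\xi\delta^2\mathbf 1.\tag{9}$$
The starting points of the cycles therefore form a $(b,C\delta)$-navigation. By induction and Theorem 2 they stay in $U$, so the argument applies to every cycle.

Give each iterate the clock value at the start of its cycle. The iterate is within $C\delta$ of that start, so Theorem 2 gives the tracking bound.

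Summing (9) over the first $q$ cycles, of total clock time $\tau$, gives $q\le C(1+\tau)/\delta^2$. These cycles contain at most
$$C(q\lambda+\tau/\eta)\le C(1+\tau)\lambda^3/\delta^2$$
steps. This proves the bound on $k$ and shows that $\tau_k\to\infty$. Lemma 3 now gives the formula for $\frac{\mathrm d}{\mathrm dt}F$ and part (ii).

Finally, suppose the losses are strongly convex with Lipschitz gradients, and enlarge $L$ to a global Lipschitz constant for these gradients. The set $\{g=0\}$ is a continuous image of the simplex, so it equals $P$. By strong convexity, $\{g\le e\}\subset U$ for small $e$. Each MGD step lowers the losses by $\xi e/2$ and the losses are bounded below, so every orbit reaches $P_e$. ∎

*Without rounding,* $r=\bar r$. Step 1 and Taylor's formula then give, for each inner step,
$$\ell(\theta^+)\preceq\ell(\theta)+\xi\eta\,(-J\nabla F+C\delta\mathbf 1).$$
This is (4) with $b=-\nabla F$ and $s_k=\xi\eta$. The clock diverges because every run of MGD steps is finite.

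### A.1 Technical Lemmas

**Lemma 1.** *There is a smooth bi-Lipschitz bijection $x:\mathcal C^m\to P$ with $\nabla\ell_\omega(x(\omega))=0$ and $H\,Dx=-J^\top$. There are $R,\mu>0$ such that $\nabla^2\ell_\omega(\theta)$ has eigenvalues at least $2\mu$ whenever $\|\theta-x(\omega)\|\le3R$, and*
$$\|\theta-x(\omega)\|\le C\|\nabla\ell_\omega(\theta)\|\qquad\text{for all }\theta\in U,\ \omega\in\mathcal C^m.$$

*Proof.* The map $z\mapsto\omega(z)$ has a closed graph and compact target, so it is continuous. The implicit function theorem gives a smooth local inverse. This inverse sends a small convex neighborhood in $\mathcal C^m$ to a connected set of Pareto stationary points, hence into $P$.

Thus $P\to\mathcal C^m$ is a local homeomorphism from a compact space, and so a covering. It is a homeomorphism because $P$ is connected and $\mathcal C^m$ is simply connected. Let $x$ be its inverse. Differentiation gives $H\,Dx=-J^\top$. By affine independence, $x$ is an injective immersion of a compact convex set, hence bi-Lipschitz.

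Choose $R_0$ and $\mu$ so that the Hessian bound holds for $\|\theta-x(\omega)\|\le R_0$. In this range, strong convexity gives the last inequality. For $\|\theta-x(\omega)\|\ge R_0$ and $\theta\in P$, the gradient $\nabla\ell_\omega(\theta)$ is nonzero. By compactness it remains bounded away from zero for such pairs with $\operatorname{dist}(\theta,P)\le R$, if $R\le R_0/3$ is small enough. ∎

**Lemma 2.** *Equation (3) has a unique global solution, which depends continuously on $z(0)$, uniformly on bounded time intervals. Let $E$ be as in the proof of Theorem 2. Whenever $\|\theta-z(t)\|\le3R$,*
$$\mu\|\theta-z(t)\|^2\le E(\theta,t)\le C\|\theta-z(t)\|^2,\tag{10}$$
*and, for almost every $t$,*
$$\partial_tE(\theta,t)+\nabla\ell_{\omega(t)}(\theta)^\top b(\theta)\le C\big(\|\theta-z(t)\|^2+\operatorname{dist}(\theta,P)\big).\tag{11}$$

*Proof.* In the coordinate $\omega$, equation (3) is a projected dynamical system on the simplex with metric $Dx^\top H\,Dx$. On a compact convex set, such a system with a continuous field and a continuous metric has a global absolutely continuous solution (Hauswirth et al., 2021, Sections 4 and 5).

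Inequality (10) follows from Lemma 1. For (11), put $u=\theta-z$ and $\nu=b(z)-\dot z$. Since $\nabla\ell_\omega(z)=0$ and $J^\top\dot\omega=-H\dot z$,
$$\partial_tE=\dot\omega^\top(\ell(\theta)-\ell(z))=-\dot z^\top Hu+O(\|u\|^2),$$
$$\nabla\ell_\omega(\theta)^\top b(\theta)=b(z)^\top Hu+O(\|u\|^2).$$
The left side of (11) is thus $\nu^\top Hu+O(\|u\|^2)$.

Let $x(\omega')$ be a point of $P$ nearest to $\theta$. Then $\|\omega'-\omega\|\le C\|u\|$, so
$$u=Dx(\omega)(\omega'-\omega)+O\big(\|u\|^2+\operatorname{dist}(\theta,P)\big).$$
The first term lies in $T_z$. The vector $\nu$ is bounded, and $\nu^\top Hw\le0$ for all $w\in T_z$ by the definition of $\Pi_z$. This proves (11).

Finally, let $z'=x(\omega')$ be another solution within $3R$ of $z$, and put $\nu'=b(z')-\dot z'$. Then $\nabla\ell_\omega(z')=-H(z')w$, where $w=Dx(\omega')(\omega-\omega')\in T_{z'}$. Hence $\nabla\ell_\omega(z')^\top\nu'\ge0$. With (10) and (11), this gives $\frac{\mathrm d}{\mathrm dt}E(z'(t),t)\le CE(z'(t),t)$. Grönwall's inequality yields uniqueness and continuous dependence. ∎

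**Lemma 3.** *Suppose $\Pi_zb=0$ on $\Sigma$ and $\nabla F^\top\Pi_zb<0$ on $P\setminus\Sigma$. This holds in particular for $b=-H^{-1}\nabla F$. Then for every $\epsilon>0$ and all small $\rho$, each $(b,\rho)$-navigation with $\tau_k\to\infty$ eventually stays within $\epsilon$ of $\Sigma$.*

*Proof.* For $b=-H^{-1}\nabla F$, projection onto a convex cone gives $\nabla F^\top\Pi_zb=-(\Pi_zb)^\top H\,\Pi_zb$. Also $\Pi_zb=0$ exactly when $z\in\Sigma$. This proves the statement about this field.

The set $\Sigma$ is compact. Each of its points is critical for $F$ on the relative interior of a face of $P$, so $F(\Sigma)$ has measure zero by Sard's theorem. Let $\varphi_t$ be the flow of (3). The function $D(z)=F(z)-F(\varphi_1z)$ is continuous, zero on $\Sigma$ and positive elsewhere.

Choose an open neighborhood $W$ of $\Sigma$ in $P$ whose orbits stay within $\epsilon/2$ of $\Sigma$ up to time $2$. Choose $\beta>0$ with $D\ge3\beta$ on $P\setminus W$. Choose a finite set $Y\subset\mathbb R\setminus F(\Sigma)$ that meets every subinterval of $F(P)$ of length $\beta$. By compactness, there is $\beta'>0$ such that $D\ge\beta'$ wherever $F$ is within $\beta'$ of $Y$.

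Set $k_0=0$. Let $k_{j+1}$ be the first $k$ with $s_k>0$ and $\tau_k\ge\tau_{k_j}+1$. The clock increments then lie in $[1,1+\rho]$. Let $y_j\in P$ be nearest to $\theta_{k_j}$. Theorem 2, applied to the tail from $k_j$, gives
$$F(y_{j+1})\le F(y_j)-D(y_j)+C\sqrt\rho.$$

Take $\rho$ so small that $C\sqrt\rho<\min(\beta,\beta')$. Once $F(y_j)$ is below a level in $Y$, it stays below that level. Each index with $y_j\notin W$ lowers $F$ by at least $2\beta$, and so crosses a level of $Y$. Hence $y_j\in W$ for all large $j$. Theorem 2 then places all later iterates within $\epsilon/2+C\sqrt\rho\le\epsilon$ of $\Sigma$. ∎
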